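# Minimax Classification with Moment Constraints: Bayes Optimality and Tight Guarantees in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax risk classifiers (MRCs) minimize the worst-case 0-1 loss over the distributions that share given feature expectations, and report that worst case as a guarantee. Existing generalization bounds compare the guarantee with its infinite-sample value, which can be far above the Bayes risk. This paper bounds the remaining gap for features given by marginals or moments of order $k$, with no dependence on the dimension. For Gaussian instances with arbitrary labels, the minimax risk equals the Bayes risk under attribute noise, up to a polynomial change of scale. For arbitrary signals of norm at most $B$ in Gaussian noise, order $\mathrm{poly}(B/\varepsilon)$ certifies the Bayes risk within $\varepsilon$, for any number of classes. We also show that the upper and lower performance bounds of every deterministic binary rule with scores of degree $D$ come within $\varepsilon$ of each other at order $\mathrm{poly}(DB/\varepsilon)$. In particular, matching $\widetilde O(D^5/\varepsilon^6)$ Gaussian moments fools all polynomial threshold functions of degree $D$.

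## 1 Introduction

Robust risk minimization selects the classification rule with the smallest worst-case expected loss over an uncertainty set. If the set contains the true distribution, the optimal value bounds the error probability. Mazuelas, Zanoni, and Pérez [1] carried out this approach with 0-1 loss and unrestricted rules, using sets defined by feature expectations. Their MRCs come with upper and lower performance bounds, and the upper bound converges to the minimax risk for exact expectations.

The usefulness of these guarantees depends on two questions that do not involve sampling. How far is that minimax risk from the Bayes risk? How far apart are the upper and lower bounds? Characteristic kernels give asymptotic consistency [2], but this does not say how many features suffice in high dimension. There the uncertainty set is very large: among the distributions with the true moments of order $k$ in $\mathbb R^d$, some are supported on only $d^{O(k)}$ points.

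This paper answers both questions with bounds on $k$ that do not depend on $d$. The main results are as follows.

- The minimax risk of order $k$ is essentially at most the Bayes risk under a small amount of attribute noise. It therefore reaches the Bayes risk for all mixtures of product distributions with bounded signal strength (Theorem 1 and Corollary 1 in Section 2).
- For Gaussian instances the converse holds, so that moments certify exactly the accuracy that survives noise (Theorem 2 in Section 2).
- For instances with Gaussian noise, the two performance bounds are tight for every deterministic rule with polynomial scores, at an order polynomial in the degree (Theorem 3 and Corollary 2 in Section 3).
- With moment features, a semidefinite program obtains the guarantee of Theorem 1 from finitely many samples (Theorem 4 in Section 4).

Related work is discussed after each result.

*Notation:* $|\cdot|$ is the Euclidean norm and $\mathbb I_S$ is the indicator of $S$. The norm $\|\cdot\|_p$ is that of $L_p(\gamma)$ for a reference distribution $\gamma$, also for vector-valued functions. The letters $g,g'$ denote standard Gaussian vectors, and $C,c$ denote positive absolute constants that may change between occurrences.

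## 2 Minimax risk and Bayes risk

This section states the problem and then relates the minimax risk to classification under noise.

### 2.1 Problem formulation and feature mappings

Let $\mathrm p^*$ be the true distribution on $\mathcal X\times\mathcal Y$, with $\mathcal Y=\{1,\dots,K\}$, and let $\mathrm q$ be its marginal on instances. A rule $\mathrm h$ assigns label $y$ to $x$ with probability $\mathrm h_y(x)$. Its expected loss is $\ell(\mathrm h,\mathrm p)=1-\mathbb E_{\mathrm p}\mathrm h_y(x)$, its risk is $R(\mathrm h)=\ell(\mathrm h,\mathrm p^*)$, and the smallest risk is $R_{\rm Bayes}$.

We consider two settings. Each has a reference distribution $\gamma$, a space $\mathcal P_k$ of functions of order $k$, and a noise channel $x\mapsto x'$ with parameter $\rho\in(0,1]$.

- **Marginals.** $\mathcal X$ is a product of $d$ finite sets and $\gamma$ is any product distribution with full support. The space $\mathcal P_k$ is spanned by the functions of at most $k$ attributes, or equivalently by products of at most $k$ threshold features of the type used in [1]. The channel independently keeps each attribute with probability $\rho$ and otherwise redraws it from $\gamma$.
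- **Moments.** $\mathcal X=\mathbb R^d$, $\gamma$ is standard Gaussian, and $\mathcal P_k$ consists of the polynomials of degree at most $k$. The channel is $x'=\rho x+\sqrt{1-\rho^2}\,g$.

The uncertainty set and the minimax risk of order $k$ are

$$\mathcal U_k=\{\mathrm p:\ \mathbb E_{\mathrm p}f_y(x)=\mathbb E_{\mathrm p^*}f_y(x)\ \text{ for all } f_1,\dots,f_K\in\mathcal P_k\},\qquad R_k=\inf_{\mathrm h}\sup_{\mathrm p\in\mathcal U_k}\ell(\mathrm h,\mathrm p).$$

Thus $R_k$ is the smallest minimax risk $R^{\tau_\infty}$ of [1] for these features, and an MRC for $\mathcal U_k$ satisfies $R_{\rm Bayes}\le R(\mathrm h)\le R_k$. All assumptions below concern $\mathrm p^*$ only. The other members of $\mathcal U_k$ are unrestricted.

We write $T_\rho F(x)=\mathbb E[F(x')\mid x]$. The Bayes risk when only $x'$ is observed, at noise level $t=1-\rho$, is

$$R_{\rm Bayes}(t)=\min_{\mathrm h}\ \big(1-\mathbb E_{\mathrm p^*}T_{1-t}\mathrm h_y(x)\big).$$

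### 2.2 Moment uncertainty and attribute noise

The next result shows that low-order expectations certify any accuracy that can be achieved under noise.

**Theorem 1.** In either setting, let $\|d\mathrm q/d\gamma\|_3\le e^{\Delta}$, $t\in(0,1)$, and $\varepsilon\in(0,1/2]$. If

$$k\ \ge\ 4\left\lceil\frac{13\,(\Delta+\log(64/\varepsilon))}{\varepsilon^2t^2}\right\rceil, \tag{1}$$

then $R_k\le R_{\rm Bayes}(t)+2\varepsilon$.

*Proof.* See Appendix B. ∎

The order in (1) does not depend on the dimension, the alphabets, or the number of classes, and the labels may depend on the instances in any way. For latent variable models the noise can be removed from the conclusion.

**Corollary 1.** Let a latent variable $v$ and the label $y$ have any joint distribution, and let $x$ be independent of $y$ given $v$. Then

$$R_{\rm Bayes}\le R_k\le R_{\rm Bayes}+3\varepsilon$$

in each of the following cases.

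1. (Moments.) $x=v+g$ with $g$ independent of $v$, $|v|\le B$, $B\ge1$, and $k\ge CB^2(B^2+\log(1/\varepsilon))/\varepsilon^4$.
2. (Marginals.) Given $v$, the instance has a product distribution $\mathrm q_v$ with $\|d\mathrm q_v/d\gamma\|_3\le e^\Delta$, where $\Delta\ge1$, and $k\ge C\Delta^2(\Delta+\log(1/\varepsilon))/\varepsilon^6$.

*Proof.* See Appendix B. ∎

The number of mixture components is unrestricted. An order at least linear in $\Delta$ is necessary. Indeed, let $y$ be the parity of $j$ uniform bits and take $v=x$. Then $\Delta=\frac23j\log2$ and $R_{\rm Bayes}=0$, while $R_{j-1}=1/2$.

Minimax classification from low-order statistics was studied in [3, 4, 5], where the benchmark is the minimax value itself. Convergence as the features grow is shown in [2] for MRCs, and in [6] for moment relaxations of the total variation distance. Corollary 1 gives an explicit order that is uniform over all dimensions.

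The minimization over all rules matters in Theorem 1. Adding noise to a given rule need not make it certifiable, because a distribution on $d^{O(k)}$ points can remain easy to recognize after noise. The proof builds a different rule from a polynomial approximation to the square root of the smoothed one.

For Gaussian instances, stability under noise is also necessary.

**Theorem 2.** In the moment setting, let $\mathrm q=\gamma$, $k\geq1$, and $\varepsilon\in(0,1/2]$. Then $R_{\rm Bayes}(t)\le R_k+\varepsilon$ whenever

$$t\le \frac{c\,\varepsilon^4}{\big(Kk\log(Kk/\varepsilon)\big)^2}.$$

*Proof.* See Appendix C. ∎

Consider any sequence of problems indexed by $d$, with Gaussian instances, arbitrary labels, and fixed $K$. Theorems 1 and 2 give the identity

$$\lim_{k\to\infty}\ \limsup_{d\to\infty}R_k\ =\ \lim_{t\to0}\ \limsup_{d\to\infty}R_{\rm Bayes}(t).$$

## 3 Tight performance bounds

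Theorem 2 of [1] bounds the risk of a given rule by its largest and smallest expected losses over the uncertainty set. This section shows that the two bounds nearly coincide for deterministic rules with polynomial scores. Such rules include deterministic MRCs [2], quadratic discriminants, and support vector machines with polynomial kernels. Unlike in Theorem 1, the rule is now fixed and cannot be adapted to the certificate.

**Theorem 3.** In the moment setting, let $\mathrm q$ be the law of $v+g$, with $v$ independent of $g$, $|v|\le B$, and $B\ge1$. Let the labels be arbitrary. Let $\mathrm h$ assign a label in $\arg\max_y z_y(x)$, where $z_1,\dots,z_K$ are distinct polynomials of degree at most $D$, $D\geq 1$. For $\varepsilon\in(0,1/2]$ and $k\ge(KDB/\varepsilon)^C$,

$$\sup_{\mathrm p\in\mathcal U_k}\ell(\mathrm h,\mathrm p)-\inf_{\mathrm p\in\mathcal U_k}\ell(\mathrm h,\mathrm p)\le\varepsilon.$$

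For $K=2$ it suffices that $k\ge CD(B^2+L)(D^4L^4\varepsilon^{-6}+B^4)$, where $L=\log(D/\varepsilon)$.

*Proof.* See Appendix D. ∎

No margin condition or bound on the coefficients is required. The case $v=0$ gives the following statement about limited independence.

**Corollary 2.** Let $X\in\mathbb R^d$ have the same moments as $g$ up to order $CD^5\varepsilon^{-6}\log^5(D/\varepsilon)$. Then every polynomial $z$ of degree at most $D$ satisfies

$$|\mathbb P\{z(X)>0\}-\mathbb P\{z(g)>0\}|\le\varepsilon.$$

*Proof.* See Appendix D. ∎

Results of this type were proved for degree one in [7] and for degree two in [8]. For general degree, the best earlier order known to us is Kane's $O_D(\varepsilon^{-2^{O(D)}})$ [9], which also underlies the testable learner of [10]. Corollary 2 reduces the dependence on $D$ from doubly exponential to polynomial. Polynomial dependence is necessary, already for two-sided $L_1$ approximation [11].

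The generators in [12, 13] have seed length polynomial in $D$, but they are sums of many independent moment-matching vectors. A performance bound for MRCs has to hold for every distribution with the given moments. The relation between such statements, sandwiching polynomials, and learning is developed in [14].

## 4 Implementation and finite-sample bounds

The linear program in [1] has one constraint for each instance and each subset of labels. The certificate behind Theorem 1 satisfies these constraints through sums of squares, so the constraints over instances can be replaced by semidefinite ones.

Consider the moment setting, with $k$ equal to the right side of (1). Let $\Phi(x,y)$ list the products of a label indicator and an orthonormal Hermite polynomial of degree at most $k$. It has $m=K\binom{d+k}{k}$ components.

**Algorithm 1.** The inputs are $n$ independent samples, the bound $\Delta$, and a confidence parameter $\delta\in(0,1)$.

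1. Set $\tau_n=\frac1n\sum_i\Phi(x_i,y_i)$ and $\lambda=(m2^ke^\Delta/\delta)^{1/2}$.
2. Find the value $\widehat R$ and a solution $\widehat\mu$ of

$$\min_{\mu}\ 1-\tau_n^{\rm T}\mu+\frac{\lambda}{\sqrt n}\sum_i|\mu_i|\quad\text{s.t.}\quad 1-\sum_{y\in\mathcal C}\Phi(\cdot,y)^{\rm T}\mu\ \text{ is a sum of squares for all }\mathcal C\subseteq\mathcal Y. \tag{2}$$

3. Return $\widehat R$ and any rule with $\widehat{\mathrm h}_y(x)\ge\Phi(x,y)^{\rm T}\widehat\mu$ for all $x,y$.

**Theorem 4.** Under the assumptions of Theorem 1, with probability at least $1-\delta$,

$$R(\widehat{\mathrm h})\le\widehat R\le R_{\rm Bayes}(t)+2\varepsilon+\frac{48\,m\,4^ke^{\Delta/2}}{\sqrt{n\delta}}.$$

Moreover, $\ell(\widehat{\mathrm h},\mathrm p)\le\widehat R$ for every $\mathrm p$ whose feature expectations are within $\lambda/\sqrt n$ of $\tau_n$ in each component.

*Proof.* See Appendix E. ∎

In the first case of Corollary 1, with $B$, $K$, $\varepsilon$, and $\delta$ fixed, Algorithm 1 certifies the Bayes risk within $4\varepsilon$. It uses polynomially many samples in $d$ and a semidefinite program of size polynomial in $d$.

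## 5 Conclusion

For the models considered, uncertainty sets that contain the true distribution give nearly Bayes-optimal rules and tight guarantees, with an order that does not grow with the dimension. For Gaussian instances, stability under noise characterizes what moments can certify.

The exponents are not optimized, and the resulting programs are too large for practical use. Theorems 2 and 3 are proved only in the moment setting. Their extension to marginals of discrete attributes is not settled here.

## References

[1] S. Mazuelas, A. Zanoni, and A. Pérez. Minimax classification with 0-1 loss and performance guarantees. NeurIPS, 2020.

[2] S. Mazuelas, M. Romero, and P. Grünwald. Minimax risk classifiers with 0-1 loss. JMLR 24, 2023.

[3] G. Lanckriet, L. El Ghaoui, C. Bhattacharyya, and M. Jordan. A robust minimax approach to classification. JMLR 3, 2002.

[4] E. Eban, E. Mezuman, and A. Globerson. Discrete Chebyshev classifiers. ICML, 2014.

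[5] M. Razaviyayn, F. Farnia, and D. Tse. Discrete Rényi classifiers. NeurIPS, 2015.

[6] J.-B. Lasserre. A hierarchy of convex relaxations for the total variation distance. arXiv preprint, 2024.

[7] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio, and E. Viola. Bounded independence fools halfspaces. SIAM J. Comput. 39, 2010.

[8] I. Diakonikolas, D. Kane, and J. Nelson. Bounded independence fools degree-2 threshold functions. FOCS, 2010.

[9] D. Kane. k-independent Gaussians fool polynomial threshold functions. CCC, 2011.

[10] L. Slot, S. Tiegel, and M. Wiedmer. Testably learning polynomial threshold functions. NeurIPS, 2024.

[11] I. Diakonikolas, D. Kane, T. Pittas, and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. COLT, 2021.

[12] R. O'Donnell, R. Servedio, and L.-Y. Tan. Fooling Gaussian PTFs via local hyperconcentration. STOC, 2020. Extended version with an appendix by D. Kane, 2021.

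[13] Z. Kelley and R. Meka. Random restrictions and PRGs for PTFs in Gaussian space. CCC, 2022.

[14] A. Gollakota, A. Klivans, and P. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. STOC, 2023.

[15] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett. 8, 2001.

[16] V. Liskevich and M. Perelmuter. Analyticity of submarkovian semigroups. Proc. AMS 123, 1995.

[17] H. Witsenhausen. On sequences of pairs of dependent random variables. SIAM J. Appl. Math. 28, 1975.

[18] P.-A. Meyer. Transformations de Riesz pour les lois gaussiennes. Séminaire de Probabilités XVIII, 1984.

[19] M. Mendel and A. Naor. Nonlinear spectral calculus and super-expanders. Publ. Math. IHÉS 119, 2014.

[20] A. Eskenazis and P. Ivanisvili. Polynomial inequalities on the Hamming cube. Probab. Theory Related Fields 178, 2020.

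[21] D. Kane. A small PRG for polynomial threshold functions of Gaussians. FOCS, 2011.

[22] M. Braverman. Polylogarithmic independence fools AC⁰ circuits. J. ACM 57, 2010.

# Appendices

## A Auxiliary lemmas

We use the following known facts. In (F1)–(F3), $\gamma$ is standard Gaussian and $z$ is a nonzero polynomial of degree at most $D$.

**(F1)** Hypercontractivity: $\|z\|_p\le(p-1)^{D/2}\|z\|_2$ for $p\ge2$.

**(F2)** Anticoncentration [15]: $\gamma\{|z|\le\kappa\|z\|_2\}\le CD\kappa^{1/D}$.

**(F3)** The law $\gamma_b$ of $g+b$ satisfies $\|d\gamma_b/d\gamma\|_p=e^{(p-1)|b|^2/2}$. Hence $\mathbb E\phi(g+b)\le e^{|b|^2/2}(\mathbb E\phi(g)^2)^{1/2}$.

**(F4)** A symmetric Markov semigroup is contractive on complex $L_p$, $1<p<\infty$, at complex times $w$ with $|\arg w|<\arccos|1-2/p|$ [16]. By the Marcinkiewicz–Zygmund theorem, the same holds for Hilbert-valued functions.

**(F5)** Let $(A_i,B_i)$ be independent pairs with $\mathrm{Var}\,\mathbb E[\phi(B_i)\mid A_i]\le\varepsilon\,\mathrm{Var}\,\phi(B_i)$ for all $i$ and $\phi$. Then the same inequality holds for the vectors $A$ and $B$ [17]. For a jointly Gaussian scalar pair, the best constant is the squared correlation.

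The first lemma is the dual form of a tail-space estimate of the type proved in [18, 19, 20]. We include a proof, by the complex-analytic method of [19, 20], that covers both settings.

**Lemma 1.** For $F\in L_6(\gamma;\mathbb R^K)$, $\rho\in[1/2,1)$, and $r\ge1$, there is $a\in\mathcal P_r^K$ with

$$\|T_\rho F-a\|_6\le e^{-r(1-\rho)^2/13}\,\|F\|_6.$$

*Proof.* In both settings $T_\zeta=\sum_j\zeta^j\Pi_j$, where $\Pi_j$ is the orthogonal projection onto $\mathcal P_j\ominus\mathcal P_{j-1}$. By density, we may assume that $F$ has finite order and $\|F\|_6=1$. Let $u$ have norm one in $L_{6/5}(\gamma;\mathbb R^K)$ and annihilate $\mathcal P_r^K$. By Hahn–Banach it suffices to bound $H(\rho)$, where $H(\zeta)=\langle T_\zeta F,u\rangle$. This is a polynomial that vanishes to order at least $r$ at zero.

Since $\arccos(2/3)>\pi/4$, (F4) gives $|H(e^{-w})|\le1$ for $|\arg w|\le\pi/4$. Every nonzero $\zeta$ with $|\zeta|\le e^{-\pi}$ equals $e^{-w}$ for some such $w$. The Schwarz lemma on that disc gives $|H(e^{-w})|\le e^{-\pi r}$ when $\mathrm{Re}\,w=2\pi$.

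Consider $H(e^{-w})e^{rw^2/(4\pi)}$ on the triangle $\{|\arg w|\le\pi/4,\ \mathrm{Re}\,w\le2\pi\}$. On the slanted sides $\mathrm{Re}\,w^2=0$, and on the vertical side $\mathrm{Re}\,w^2\le4\pi^2$. The modulus is thus at most one on the boundary, and hence inside. Evaluating at $w=-\log\rho\ge1-\rho$ and using $4\pi<13$ proves the lemma. ∎

The second lemma says that, at most points, noise changes a polynomial by a small relative amount. It is a version of the local concentration results in [21, 12, 13], and the rotation argument is due to Kane.

**Lemma 2.** Let $z\ne0$ be a polynomial of degree at most $D$, $D\ge1$. Let $\alpha,\beta\in(0,1/2]$ and $0\le\theta\le c\alpha\beta/(D\log(D/\alpha))$. For all $x$ outside a set of Gaussian measure at most $\alpha$, we have $z(x)\ne0$ and

$$\mathbb E_g\left|\frac{z(x\cos\theta+g\sin\theta)}{z(x)}-1\right|^8\le\beta^8.$$

*Proof.* Let $x,g$ be independent standard Gaussian vectors. Almost surely $z(x)\neq0$, and

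$$\phi(w):=z(x\cos w+g\sin w)=A\,e^{-iDw}\prod_l(e^{iw}-\zeta_l)$$

with at most $2D$ roots $\zeta_l$. Let $\Sigma=\sum_l|1-\zeta_l|^{-1}$. Rotating the pair $(x,g)$ by an angle $\psi$ preserves its law and multiplies the roots by $e^{-i\psi}$. Hence $\Sigma$ has the law of $\sum_l|e^{i\psi}-\zeta_l|^{-1}$ for an independent uniform angle $\psi$.

For fixed $\zeta$ we have $\mathbb P\{|e^{i\psi}-\zeta|\le s\}\le s$. Thus $\mathbb E\min(N,|e^{i\psi}-\zeta|^{-1})\le1+\log N$ for $N\ge1$. Markov's inequality for the truncated sum gives

$$\mathbb P\{\Sigma\ge N\}\le 2D(1+\log N)/N\le\alpha/2\qquad\text{for }N=CD\log(D/\alpha)/\alpha.$$

Outside a set of $x$ of measure at most $\alpha$, therefore, $\mathbb P_g\{\Sigma<N\}\ge1/2$. Fix such an $x$ and set $\Lambda=N+D$. If $\Sigma<N$, then for complex $|w|\le1$,

$$|\phi(w)/\phi(0)|\le e^{D|w|}\prod_l\Big(1+\frac{2|w|}{|1-\zeta_l|}\Big)\le e^{2\Lambda|w|}.$$

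Write $\phi(w)/\phi(0)=1+\sum_{j\ge1}b_j(g)w^j$ and $j'=\min(j,D)$. Cauchy's estimate at radius $j'/\Lambda$ shows that $|b_j|\le e^{2j'}(\Lambda/j')^j$ with probability at least $1/2$.

Each occurrence of $g$ in $\phi$ is multiplied by $\sin w$, so $b_j$ is a polynomial in $g$ of degree at most $j'$. By (F2) and (F1),

$$\|b_j\|_8\le(Cj')^{j'}(\Lambda/j')^j\le(C\Lambda)^j.$$

Summing the series gives $\|\phi(\theta)/\phi(0)-1\|_8\le2C\Lambda\theta\le\beta$. ∎

The third lemma is the main step for Theorem 3. It multiplies each defining polynomial by a square, chosen so that the product is close to an indicator. Such a product is nonpositive wherever the original polynomial is, including at points where the approximation fails.

**Lemma 3.** Let $\mathrm q$ be as in Theorem 3. Let $z_1,\dots,z_M$ be nonzero polynomials of degree at most $D$, and let $S=\{x: z_j(x)>0\text{ for all }j\}$. For $\eta\in(0,1/2]$ and $L=\log(DM/\eta)$, there is a polynomial $l$ of degree at most

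$$CD(B^2+L)\big(D^4L^4M^6\eta^{-6}+B^4\big) \tag{3}$$

such that $l\le\mathbb I_S$ on $\mathbb R^d$ and $\mathbb E_{\mathrm q}(\mathbb I_S-l)\le41\sqrt{M\eta}$. For $M=1$ the last bound can be replaced by $8\eta$.

*Proof.* Normalize so that $\|z_j\|_2=1$. Set

$$\alpha=\frac{\eta}{240M},\qquad\theta=c\min\Big\{\frac{\alpha^{3/2}}{D\log(D/\alpha)},\frac1B\Big\},\qquad\kappa=\Big(\frac{\alpha^2e^{-B^2}}{CD}\Big)^{D},$$

together with $\rho=\cos\theta$ and $s=\sin\theta$. In particular $sB\le1$.

*Step 1: a stable set.* Let $G$ be the set of $x'$ such that, for every $j$,

$$|z_j(x')|\ge\kappa\qquad\text{and}\qquad\mathbb E_g\left|\frac{z_j(\rho x'+sg)}{z_j(x')}-1\right|^4\le2\alpha^2.$$

We claim that $\gamma_u(G)\ge1-2M\alpha$ for every $|u|\le B$. For each $j$, the first condition fails with $\gamma_u$-probability at most $\alpha$, by (F2) and (F3).

For the second condition, write $x'=u+\xi$ and apply Lemma 2 to $z_j(u+\cdot)$ with $\beta=\sqrt\alpha$. Except with probability $\alpha$ over $\xi$,

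$$\mathbb E_g\left|\frac{z_j(u+\rho\xi+sg)}{z_j(x')}-1\right|^8\le\alpha^4.$$

Now $\rho x'+sg=u+\rho\xi+s(g+b)$, where $b=-(1-\rho)u/s$ has norm at most $sB\le1$. Hence (F3) gives the second condition, and the claim follows.

*Step 2: smooth multipliers.* Draw $x$ from $\mathrm q$ with latent mean $v$, and obtain $x'$ through the noise channel with parameter $\rho$. Given $v$, the point $x'$ has law $\gamma_{\rho v}$, and $x=\rho x'+s(g'+sv)$ with $g'$ independent of $(x',v)$. Put $\omega_j=z_j(x)/z_j(x')$. Step 1 and (F3) give

$$\mathbb P\{x'\notin G\}\le2M\alpha,\qquad\mathbb E\big[(\omega_j-1)^2\,\mathbb I_G(x')\big]\le3\alpha. \tag{4}$$

Define $F_j=|z_j|^{-1/2}$ on $S\cap G$ and $F_j=0$ elsewhere, and let

$$W_j=|z_j(x)|^{1/2}F_j(x')-\mathbb I_S(x).$$

There are three cases.

- If $x'\notin G$, then $|W_j|\le1$.
- If $x'\in G$ and all $\omega_i$ are positive, then $\mathbb I_S(x)=\mathbb I_S(x')$. Hence $|W_j|\le|\sqrt{\omega_j}-1|$, and both $W_j^2$ and $W_j^4$ are at most $(\omega_j-1)^2$.
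- If $x'\in G$ and some $\omega_i\le0$, then $\sum_i(\omega_i-1)^2\ge1$. Both $W_j^2$ and $W_j^4$ are at most $\max(1,\omega_j^2)\le4\sum_i(\omega_i-1)^2$.

Let $\bar e_j(x)=\mathbb E[W_j\mid x]=|z_j(x)|^{1/2}T_\rho F_j(x)-\mathbb I_S(x)$. Jensen's inequality and (4) yield

$$\mathbb E_{\mathrm q}(\bar e_j^2+\bar e_j^4)\le28M\alpha.$$

*Step 3: polynomial multipliers.* Since $0\le F_j\le\kappa^{-1/2}$, Lemma 1 provides $a_j\in\mathcal P_r$ with

$$\|a_j-T_\rho F_j\|_6\le\kappa^{-1/2}e^{-r(1-\rho)^2/13}.$$

Hölder's inequality with exponents $(3/2,6,6)$, followed by (F1) and (F3), gives

$$\mathbb E_{\mathrm q}\big[z_j^2(a_j-T_\rho F_j)^4\big]\le\kappa^{-2}e^{-4r(1-\rho)^2/13}\,11^De^{5B^2/2}.$$

This is at most $\alpha^2$ for $r=\lceil C\theta^{-4}D(B^2+L)\rceil$. The error $e_j=|z_j|^{1/2}a_j-\mathbb I_S$ then satisfies

$$\mathbb E_{\mathrm q}(e_j^2+e_j^4)\le8(28M\alpha+2\alpha)\le\eta. \tag{5}$$

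*Step 4: the minorant.* Let $w_j=a_j^2z_j$. On $S$ we have $w_j=(1+e_j)^2$, and outside $S$ we have $|w_j|=e_j^2$. Consequently, both $(w_j-\mathbb I_S)^2$ and $\mathbb I_S-w_j(2-w_j)$ are at most $8(e_j^2+e_j^4)$.

For $M=1$, take $l=w_1(2-w_1)$, a transformation also used in [22]. It is at most one everywhere and nonpositive where $z_1\le0$. By (5), $\mathbb E_{\mathrm q}(\mathbb I_S-l)\le8\eta$.

For general $M$, let $\sigma=\sqrt{M\eta}$ and

$$l=w_1(2-w_1)-\sigma-\frac1\sigma\sum_{j=2}^M(w_1-w_j)^2.$$

Clearly $l\le1$. At a point outside $S$, some $w_j$ is nonpositive. If $w_1\le0$, then $l\le0$. Otherwise $(w_1-w_j)^2\ge w_1^2$, so $l\le2w_1-\sigma-w_1^2/\sigma\le0$. Thus $l\le\mathbb I_S$ everywhere.

By (5), $\mathbb E_{\mathrm q}(\mathbb I_S-l)\le8\eta+\sigma+32M\eta/\sigma\le41\sigma$. Finally, $\deg l\le4r+2D$, which is bounded by (3). ∎

## B Proofs of Theorem 1 and Corollary 1

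Let $\mathrm h$ attain $R_{\rm Bayes}(t)$. Split the noise as $1-t=\rho_1\rho_2$ with $\rho_1=1-\varepsilon t$. Since $\varepsilon\le1/2$, we have $\rho_2\le\rho_1$. Define

$$F_y=\sqrt{T_{\rho_2}\mathrm h_y},\qquad\bar a=T_{\rho_1}F.$$

The vector $F(x)$ has unit length, so $|\bar a(x)|\le1$.

*Step 1: the square root loses little.* We show that, for every $x$ and $y$,

$$\bar a_y(x)^2\ge T_{1-t}\mathrm h_y(x)-\varepsilon. \tag{6}$$

Fix $x$, and apply the two channels in turn to obtain $x\to X_1\to X_2$. The coordinates of $(X_1,X_2)$ form independent pairs, and we verify the hypothesis of (F5) for one pair. In the moment setting, its squared correlation is

$$\frac{\rho_2^2(1-\rho_1^2)}{1-\rho_1^2\rho_2^2}\le\frac{1-\rho_1}{1-\rho_1\rho_2}=\varepsilon.$$

In the marginal setting, subtract a constant from $\phi$ so that $\phi(x_i)=0$, and put $V=\mathbb E_\gamma\phi^2$. Then

$$\mathrm{Var}\,\mathbb E[\phi(X_{2,i})\mid X_{1,i}]\le\rho_2^2\,\varepsilon tV,\qquad\mathrm{Var}\,\phi(X_{2,i})\ge t(1-t)V.$$

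The hypothesis follows because $\rho_2^2\le1-t$.

Let $U=T_{\rho_2}\mathrm h_y(X_1)$ and $u=\mathbb EU=T_{1-t}\mathrm h_y(x)$. We may assume $u>0$. By (F5), $\mathrm{Var}\,U\le\varepsilon\,\mathrm{Var}\,\mathrm h_y(X_2)\le\varepsilon u$. Hence

$$u-\bar a_y(x)^2=\mathrm{Var}\sqrt U\le\mathbb E(\sqrt U-\sqrt u)^2\le\frac{\mathrm{Var}\,U}{u}\le\varepsilon,$$

which proves (6).

*Step 2: the certificate.* Let $r$ be the ceiling in (1). Lemma 1 gives $a\in\mathcal P_r^K$ with $\|a-\bar a\|_6\le\eta:=\varepsilon e^{-\Delta}/64$. Define

$$f_y=Q_y(a)\in\mathcal P_{4r},\qquad Q_y(a)=a_y^2\,(2-|a|^2).$$

For every $\mathcal C\subseteq\mathcal Y$,

$$1-\sum_{y\in\mathcal C}f_y=\Big(1-\sum_{y\in\mathcal C}a_y^2\Big)^2+\sum_{y\in\mathcal C,\ y'\notin\mathcal C}(a_ya_{y'})^2. \tag{7}$$

Thus $\sum_y\max(f_y(x),0)\le1$ at every $x$, and some rule $\widetilde{\mathrm h}$ satisfies $\widetilde{\mathrm h}_y\ge f_y$ for all $y$. For every $\mathrm p\in\mathcal U_k$,

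$$\ell(\widetilde{\mathrm h},\mathrm p)\le1-\mathbb E_{\mathrm p}f_y(x)=1-\mathbb E_{\mathrm p^*}f_y(x).$$

*Step 3: its value.* Since $|\bar a|\le1$, we have $Q_y(\bar a)\ge\bar a_y^2$. Also $|\nabla Q_y(b)|\le4|b|+4|b|^3$. With $\xi=|a-\bar a|$, it follows that

$$|Q_y(a)-Q_y(\bar a)|\le8\xi(1+\xi)^3\le32(\xi+\xi^4).$$

Hölder's inequality with exponents $(3,3/2)$ gives $\mathbb E_{\mathrm q}(\xi+\xi^4)\le e^\Delta(\eta+\eta^4)\le\varepsilon/32$. Together with (6),

$$1-\mathbb E_{\mathrm p^*}f_y(x)\le R_{\rm Bayes}(t)+2\varepsilon. \tag{8}$$

This proves Theorem 1. ∎

*Proof of Corollary 1.* It suffices to choose $t$ so that noise changes the law of $x$ given $v$ by at most $\varepsilon$ in total variation. Then $R_{\rm Bayes}(t)\le R_{\rm Bayes}+\varepsilon$, and Theorem 1 applies.

In the first case, (F3) and convexity of the norm allow $\Delta=B^2$. Noise maps $\gamma_v$ to $\gamma_{(1-t)v}$, at distance at most $tB/2$. Take $t=\varepsilon/B$.

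In the second case, convexity gives $\|d\mathrm q/d\gamma\|_3\le e^\Delta$. Let $A(P,Q)=\sum\sqrt{PQ}$ be the Hellinger affinity, and let $P_i$ be the $i$th factor of $\mathrm q_v$. Jensen's inequality gives

$$A(P_i,\gamma_i)\ge\|dP_i/d\gamma_i\|_2^{-1}\ge\|dP_i/d\gamma_i\|_3^{-1}.$$

Hence $\sum_i(1-A(P_i,\gamma_i))\le\Delta$. By concavity, $1-A(P_i,(1-t)P_i+t\gamma_i)\le t\,(1-A(P_i,\gamma_i))$. The affinity between $\mathrm q_v$ and its noisy version is therefore at least $1-t\Delta$, and their total variation distance is at most $\sqrt{2t\Delta}$. Take $t=\varepsilon^2/(2\Delta)$. ∎

## C Proof of Theorem 2

Fix a rule $\mathrm h$. Moment duality provides $f_y\in\mathcal P_k$ with $f_y\le\mathrm h_y$ and

$$1-\mathbb E_{\mathrm p^*}f_y(x)=\sup_{\mathrm p\in\mathcal U_k}\ell(\mathrm h,\mathrm p). \tag{9}$$

To see this, note that the constraints separate over labels. Take $f_y=0$ for a label of probability zero. For any other label, consider the infimum of $\int\mathrm h_y\,d\nu$ over nonnegative measures $\nu$ with a given moment vector. It is finite, convex, and positively homogeneous on the moment cone. The moments of $\mathrm p^*(\cdot,y)$ lie in the interior of that cone, because every nonzero nonnegative polynomial has positive integral under this absolutely continuous measure. A subgradient at that point gives the coefficients of $f_y$.

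Write $1-t=\cos\theta$. The hypothesis on $t$ allows Lemma 2 to be applied to each nonzero $f_y$, with $\alpha=\varepsilon/(2K)$ and $\beta=\varepsilon/2$. Outside a set of measure at most $\varepsilon/2$, every $y$ then satisfies $|T_{1-t}f_y-f_y|\le\frac\varepsilon2|f_y|$. At such a point,

$$T_{1-t}\mathrm h_y\ge\max(0,T_{1-t}f_y)\ge f_y-\varepsilon/2,$$

since $f_y\le1$. At the remaining points $T_{1-t}\mathrm h_y\ge f_y-1$. Therefore $R_{\rm Bayes}(t)\le1-\mathbb E_{\mathrm p^*}f_y(x)+\varepsilon$. Use (9) and take the infimum over $\mathrm h$. ∎

## D Proofs of Theorem 3 and Corollary 2

Let $S_y=\{x:z_y(x)>z_{y'}(x)\text{ for all }y'\ne y\}$. These sets are disjoint and cover $\mathbb R^d$ up to a $\mathrm q$-null set. Apply Lemma 3 to each of them with $M=K-1$ and $\eta=\varepsilon^2/(41^2K^3)$. For $K=2$, use $\eta=\varepsilon/16$ instead.

In both cases we obtain $l_y\in\mathcal P_k$ with $l_y\le\mathbb I_{S_y}$ and $\mathbb E_{\mathrm q}(\mathbb I_{S_y}-l_y)\le\varepsilon/K$. However ties are broken,

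$$l_y(x)\le\mathrm h_y(x)\le1-\sum_{y'\ne y}l_{y'}(x)\qquad\text{for all }x,y.$$

The expectations of the two outer terms are constant over $\mathcal U_k$. Their difference is

$$\mathbb E_{\mathrm q}\Big(1-\sum_yl_y\Big)=\sum_y\mathbb E_{\mathrm q}(\mathbb I_{S_y}-l_y)\le\varepsilon.$$

This proves Theorem 3. ∎

For Corollary 2 we may assume $z\ne0$. Take $v=0$, $B=1$, $K=2$, $z_1=z$, and $z_2=0$. Then $l_1\le\mathbb I_{\{z>0\}}\le1-l_2$. Each outer term has the same expectation under $X$ as under $g$, and these two expectations differ by at most $\varepsilon$. ∎

## E Proof of Theorem 4

By Hölder's inequality and (F1), every component of $\Phi$ has second moment at most $e^\Delta2^k$ under $\mathrm p^*$. Chebyshev's inequality and a union bound show that, with probability at least $1-\delta$, every component of $\tau_n$ differs from its expectation by less than $\lambda/\sqrt n$. Assume that this event holds.

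For a feasible $\mu$, the positive parts of $\Phi(x,y)^{\rm T}\mu$ sum to at most one over $y$. Hence a rule dominating these functions exists, and $\mathbb E_{\mathrm p^*}\Phi^{\rm T}\mu\le1$. The objective of (2) is therefore coercive on its closed feasible set, and the minimum is attained.

Every $\mathrm p$ with feature expectations within $\lambda/\sqrt n$ of $\tau_n$, including $\mathrm p^*$, satisfies

$$\ell(\widehat{\mathrm h},\mathrm p)\le1-\mathbb E_{\mathrm p}\Phi^{\rm T}\widehat\mu\le\widehat R.$$

It remains to bound $\widehat R$. Let $\mu^\circ$ be the vector of Hermite coefficients of the polynomials $f_y$ from Appendix B. It is feasible by (7). Since $\|a\|_2\le2$, (F1) and Minkowski's inequality give $\|a\|_8\le2\cdot7^{r/2}$. With $k=4r$,

$$\sum_i|\mu_i^\circ|\le\sqrt m\,\|f\|_2\le\sqrt m\,\big(2\|a\|_4^2+\|a\|_8^4\big)\le24\sqrt m\,7^{k/2}.$$

Evaluating (2) at $\mu^\circ$ and using (8),

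$$\widehat R\le1-\mathbb E_{\mathrm p^*}f_y(x)+\frac{2\lambda}{\sqrt n}\sum_i|\mu_i^\circ|\le R_{\rm Bayes}(t)+2\varepsilon+\frac{48\,m\,14^{k/2}e^{\Delta/2}}{\sqrt{n\delta}}.$$

Since $14^{k/2}\le4^k$, the theorem follows. ∎
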